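# The High-Dimensional Limit of Scenario-Based Correlation Uncertainty in a Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsang, Sit and Wong describe correlation uncertainty by reweighting $N$ historical return scenarios of $n$ assets. Means and variances stay at their sample values, and each correlation stays in a confidence interval. This paper asks which distributions that set contains when $n$ is large. We answer for i.i.d. returns from a factor model with finitely many pervasive factors, more than four factor moments, and Gaussian idiosyncratic shocks.

When $N$ is proportional to $n^2$ and the confidence level is fixed, the admissible laws of the factors and of any fixed number of shocks converge to an explicit convex set. When $N=n^{\vartheta}$ with $1<\vartheta<2$, they converge to a chi-square ball with two fixed moments. Its radius is zero for pointwise intervals and an explicit positive constant for Bonferroni intervals. In both regimes we obtain the limiting worst-case spectral risk, uniformly over long-only portfolios. For Gaussian factors in the first regime, we find the sharp threshold in $N/n^2$ at which the scenario model reaches the classical moment bound. The threshold is finite for exponential spectra and infinite for their step approximations.

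## 1 Introduction

Distributionally robust portfolio selection replaces one estimated return distribution by a set of plausible ones. Moment-type sets constrain means and covariances [7]. Distance-type sets collect the distributions near a reference, often in the chi-square sense [5, 8, 19]. Moment-type sets combine well with the spectral risk measures of [1], because the worst case given a mean and a variance has a closed form [13].

Tsang, Sit and Wong [21] use a moment-type set to isolate uncertainty about correlations. They first allow returns to take any value in $\mathbb R^n$ and obtain a semi-analytical solution. For computation they restrict the support to the historical scenarios, from which the moments and the confidence intervals are also estimated. They then compare this model empirically with the $l_2$ model of [19].

The existing theory of such restrictions keeps the dimension fixed and shows that the discretized problem approaches the original one [12, 14, 15]. For product distributions, it is also known that a sample proportional in size to the number of polynomial moments suffices to match the population moments [9]. Neither result describes the feasible distributions when constraints and scenarios are comparable in number. Yet the Hang Seng experiments of [21] have 990 correlations and either 489 or 2739 scenarios. We therefore ask: *what does the scenario set protect against when the number of correlations is comparable to, or larger than, the number of observations?*

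Our contribution has three parts.

First, we determine the limit of the scenario set in a factor model, as seen by the factors and any fixed number of idiosyncratic shocks (Theorem 1). With $n^\vartheta$ scenarios, $1<\vartheta<2$, it is the $l_2$ ball that [21] treats as a competitor, with the first two moments fixed.

Second, we obtain the limiting worst-case spectral risk of all long-only portfolios simultaneously (Theorem 2).

Third, for Gaussian factors we determine exactly when the scenario model and the semi-analytical model agree in the limit (Theorem 3). The confidence intervals shrink to points, so their effect on the semi-analytical value vanishes. Their effect on the scenario model can remain of order one, and it acts on the shape of the distribution while leaving the covariance unchanged.

The closest mathematical work concerns random ellipsoid fitting, another convex problem built from quadratic functions of Gaussian vectors. Bandeira and Maillard [4] found the threshold for approximate fitting by a Gaussian replacement argument, and the exact threshold was settled in [6, 11, 17]. We borrow the replacement strategy from [4, 10, 18]. We also use the Gaussian min-max method of Gordon and Stojnic in the form given in [20], Mendelson's small-ball method [16], and the restricted isometry theorem of [2]. The min-max method has been applied to Wasserstein robust estimation in [3], and weights under approximate moment constraints appear in causal inference [22]. To our knowledge, none of these works identifies the limit of a moment-type uncertainty set. Doing so here requires control of unbounded weights and exact satisfaction of every interval constraint.

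Section 2 formulates the problem and Sect. 3 states the limit theorems. Section 4 presents the steps of the convergence analysis, and Sect. 5 concludes. The proofs are collected in the Appendix.

## 2 Problem Formulation Under a Factor Model

Let $\phi\in L^2(0,1)$ be nonnegative, nondecreasing and nonconstant, with integral one. Put

$$
\rho_\phi(Z)=\int_0^1\phi(u)\operatorname{VaR}_u(Z)\,du,\qquad \kappa=\sqrt{\|\phi\|_2^2-1},
$$

where $\operatorname{VaR}_u$ is the $u$-quantile. We observe returns $r_1,\dots,r_N\in\mathbb R^n$. Sample moments have divisor $N$. The sample correlations are $\hat c_{jl}$, and their number is $m=n(n-1)/2$.

**Definition 1** Given $z_n>0$, the *scenario set* $\mathcal P_n$ consists of the probability vectors $p$ on $r_1,\dots,r_N$ that reproduce every sample mean and variance and satisfy

$$
|\operatorname{atanh}\operatorname{Corr}_p(r_{\cdot j},r_{\cdot l})-\operatorname{atanh}\hat c_{jl}|\le z_n/\sqrt{N-3},\qquad j<l.
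$$

This is the set (10) of [21] with Fisher's intervals. For $x$ in the simplex $\Delta_n$ of long-only portfolios, define

$$
R_n(x)=\max_{p\in\mathcal P_n}\rho_\phi^{\,p}(-x^\top r).
$$

We study one stage. When the scenarios are positive price ratios, homogeneity shows that the $T$-stage problem of [21] has value $-(-\min R_n)^T$.

**Assumption 1** The returns are

$$
r_{ij}=\mu_j+\varsigma_j\xi_{ij},\qquad \xi_{ij}=\beta_j^\top F_i+\epsilon_{ij}.
$$

The $F_i$ are i.i.d. with a fixed law $P$ on $\mathbb R^k$, with mean zero, identity covariance and $\mathbb E|F_i|^{4+\iota}<\infty$ for some $\iota>0$. The $\epsilon_{ij}$ are independent standard normal variables, independent of the factors. For constants $c,C>0$,

$$
0<\varsigma_j\le C,\qquad |\beta_j|\le C,\qquad \sum_j\beta_j\beta_j^\top\succeq cnI.
$$

Let $\Sigma$ be the population covariance matrix and $c_{jl}$ the population correlations. In units of the idiosyncratic shocks, the width of an interval is governed by

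$$
\omega_{jl}=(1-c_{jl}^2)\sqrt{(1+|\beta_j|^2)(1+|\beta_l|^2)}\in[1,C].
$$

**Assumption 2** The empirical law of the $\omega_{jl}$ converges to the law of a random variable $\omega$, and $\min\omega_{jl}\to\omega_*:=\operatorname{ess\,inf}\omega$.

This holds almost surely for bounded i.i.d. loadings. For equal loadings with common correlation $c_0$, we have $\omega=1+c_0$.

**Assumption 3** As $n\to\infty$, one of the following regimes holds.

- **(Q)** *Quadratic regime:* $m/N\to\alpha\in(0,\infty)$ and $z_n\to z\in(0,\infty)$.
- **(S)** *Subquadratic regime:* $\log N/\log n\to\vartheta\in(1,2)$, $\inf z_n>0$, and
$$
\frac{z_n^2\,\omega_*^2}{2\log(m/N)}\to\varrho\in[0,\infty).
$$

In (S), a fixed pointwise confidence level gives $\varrho=0$. Bonferroni intervals at a fixed overall level have $z_n^2\sim2\log m$, which gives $\varrho=2\omega_*^2/(2-\vartheta)$.

**Remark 1** With unrestricted support, the worst-case risk is $-\hat\mu^\top x+\kappa\sqrt{\bar v(x)}$, where $\bar v(x)$ is the largest admissible variance [21, Theorem 1]. All intervals shrink to the true correlations. Hence, uniformly on $\Delta_n$, this value is

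$$
-\mu^\top x+\kappa\sqrt{x^\top\Sigma x}+o_P(1), \tag{1}
$$

in which $z_n$ does not appear.

Assumptions 1–3 are in force throughout. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard normal law and $W_1$ for the Wasserstein distance. "With high probability" means with probability tending to one. Constants $c,C$ do not depend on $n$.

## 3 The Limiting Uncertainty Set

### 3.1 Admissible Distributions

Let $G$ be standard normal and independent of $\omega$. In (Q), define

$$
H(s)=\sqrt{\alpha\,\mathbb E\,(s|G|-z\omega)_+^2},\qquad s\ge0.
$$

This function is convex and increasing, and $H(s)=o(s)$ as $s\downarrow0$.

**Definition 2** Let $\nu$ be a law on $\mathbb R^d$ with finite fourth moments, and let $X\sim\nu$ be independent of $G$. The set $\mathcal H(\nu)$ consists of the square-integrable functions $h=h(X,G)\ge-1$ such that $\mathbb E[h\,\pi(X)]=0$ for every polynomial $\pi$ of degree at most two, and

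$$
\mathbb E[hG]\ge H(\|h\|_2)\quad\text{in (Q)},\qquad\qquad \|h\|_2^2\le\varrho\quad\text{in (S)}. \tag{2}
$$

The *limiting set* is

$$
\mathcal B(\nu)=\{(1+\mathbb E[h\mid X])\,\nu:\ h\in\mathcal H(\nu)\}.
$$

In (S), the set $\mathcal B(\nu)$ consists of the laws $Q$ that share the first two moments of $\nu$ and satisfy $\chi^2(Q\,|\,\nu)\le\varrho$. Here $\chi^2(Q\,|\,\nu)=\int(dQ/d\nu-1)^2d\nu$, and it is infinite if $Q$ has no density with respect to $\nu$.

**Lemma 1** *The set $\mathcal H(\nu)$ is convex and weakly compact in $L^2$, and $\mathcal B(\nu)$ is convex and $W_1$-compact. If an orthogonal change of coordinates turns $\nu$ into $\nu'\otimes\nu''$, then the first marginals of $\mathcal B(\nu)$ form the set $\mathcal B(\nu')$.*

For a set $J$ of $K$ assets, put

$$
X_i^J=(F_i,(\epsilon_{ij})_{j\in J}),\qquad \mathcal Q_J=\Big\{\sum_ip_i\delta_{X_i^J}:p\in\mathcal P_n\Big\}.
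$$

**Theorem 1** *Under Assumptions 1–3, for every fixed $K\ge1$,*

$$
\max_{|J|=K}d_{\mathrm H}\big(\mathcal Q_J,\ \mathcal B(P\otimes\gamma^{\otimes K})\big)\to0\quad\text{in probability},
$$

*where $d_{\mathrm H}$ is the Hausdorff distance induced by $W_1$.*

**Remark 2** Condition (2) has an informal reading. A reweighting of size $s$ disturbs each standardized correlation by about $sG$, even when it is aimed only at the factors. The quantity $H(s)$ measures the resulting overshoot of the intervals. The component $\mathbb E[hG]$ is the part of the reweighting spent on cancelling that overshoot.

Bessel's inequality and (2) give $\chi^2(Q\,|\,\nu)\le\sup_s\{s^2-H(s)^2\}$ for all $Q\in\mathcal B(\nu)$ in (Q). This bound is finite when $\alpha>1$.

### 3.2 Worst-Case Spectral Risk

A portfolio has factor exposure $b(x)=\sum_jx_j\varsigma_j\beta_j$ and idiosyncratic volatility $\varsigma(x)=(\sum_jx_j^2\varsigma_j^2)^{1/2}$. With coordinates $(F,E)\in\mathbb R^k\times\mathbb R$, let

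$$
\mathcal R(b,t)=\max_{Q\in\mathcal B(P\otimes\gamma)}\rho_\phi^{\,Q}(-b^\top F-tE).
$$

**Theorem 2** *Under Assumptions 1–3,*

$$
\sup_{x\in\Delta_n}\big|R_n(x)+\mu^\top x-\mathcal R(b(x),\varsigma(x))\big|\to0\quad\text{in probability}.
$$

The convergence is uniform, so it also applies to the optimal value and to portfolios chosen from the data.

For Gaussian factors the limit reduces to a single number. Let $\kappa_0=\rho_\phi(\gamma)$, and let $\nu_\phi$ be the law of $(\phi(U)-1)/\kappa$ for $U$ uniform on $(0,1)$. With $X\sim\gamma$ and $\sup\emptyset=0$, define

$$
\alpha_c=\sup\left\{\frac{(\mathbb E[hG])_+^2}{\mathbb E(\|h\|_2|G|-z\omega)_+^2}:\ h\in L^2,\ h\ge-1,\ (1+\mathbb E[h\mid X])\gamma=\nu_\phi\right\}. \tag{3}
$$

**Theorem 3** *Suppose in addition that the factors are Gaussian. Then, uniformly on $\Delta_n$,*

$$
R_n(x)=-\mu^\top x+\kappa_*\sqrt{x^\top\Sigma x}+o_P(1),\qquad \kappa_*=\max_{Q\in\mathcal B(\gamma)}\rho_\phi(Q).
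$$

*(a) In (Q), $\kappa_0<\kappa_*\le\kappa$, and $\kappa_*=\kappa$ if and only if $\alpha\le\alpha_c$. The number $\alpha_c$ is finite. It is positive if and only if $\chi^2(\nu_\phi\,|\,\gamma)<\infty$.*

*(b) In (Q) with $\alpha>\alpha_c$, increasing $z$ or decreasing $\alpha$ strictly increases $\kappa_*$.*

*(c) In (S), $\kappa_*=\kappa$ if and only if $\chi^2(\nu_\phi\,|\,\gamma)\le\varrho$. If $\varrho=0$, then $\kappa_*=\kappa_0$.*

**Remark 3** For an exponential spectrum, $\nu_\phi$ has a bounded density with compact support. In (Q), the scenario model therefore reaches (1) once $N$ is about $n^2/(2\alpha_c)$. For CVaR, and for the step approximations used in [21], $\nu_\phi$ has atoms. No constant multiple of $n^2$ scenarios then suffices to reach the corresponding value (1).

**Remark 4** Suppose the intervals are replaced by points and $N\le(n+1)(n+2)/2$. The vectors of monomials of degree at most two, evaluated at the scenarios, are almost surely linearly independent. Only the uniform weights are then feasible. Thus, for $\alpha>1$, the whole premium $\kappa_*-\kappa_0$ comes from intervals whose widths tend to zero.

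## 4 Convergence Analysis

### 4.1 Reduction to Linear Constraints

Write $h_i=Np_i-1$, $\boldsymbol h=(h_i)_{i\le N}$, $\zeta_{jl}=z_n\omega_{jl}$ and

$$
U_{jl}(\boldsymbol h)=N^{-1/2}\sum_ih_i\xi_{ij}\xi_{il}.
$$

Let $\mathcal H_n$ be the set of $\boldsymbol h\ge-1$ satisfying

$$
\sum_ih_i=0,\qquad \sum_ih_i\xi_{ij}=0,\qquad U_{jj}=0,\qquad |U_{jl}|\le\zeta_{jl}\quad(j<l). \tag{4}
$$

Under the equalities, reweighting changes the covariance of $\xi_j$ and $\xi_l$ by exactly $U_{jl}/\sqrt N$. The sample covariances converge uniformly, and the $|c_{jl}|$ stay away from one. So $\mathcal P_n$ is described by (4) with every endpoint $\pm\zeta_{jl}$ multiplied by $1+o_P(1)$, uniformly in $j,l$. Multiplication by $1-o_P(1)$ maps either set of vectors $\boldsymbol h$ into the other, and it suffices to study $\mathcal H_n$.

Fix $K$ and put $\nu=P\otimes\gamma^{\otimes K}$. For measurable $f$ with $|f|\le1$, we compare the support functions

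$$
S_J(f)=\max_{\boldsymbol h\in\mathcal H_n}\frac1N\sum_ih_if(X_i^J),\qquad \Psi(f)=\max_{h\in\mathcal H(\nu)}\mathbb E[hf(X)].
$$

Given $J$, write $X=X^J$, and let $e$ range over the pairs $j<l$ outside $J$. Let $a=(\epsilon_j\epsilon_l)_e$. Let $\psi$ list an $L^2(\nu)$-orthonormal basis of the polynomials in $X$ of degree at most two, followed by

$$
\epsilon_j,\qquad X\epsilon_j,\qquad (\epsilon_j^2-1)/\sqrt2\qquad(j\notin J).
$$

The coordinates of $\varphi=(a,\psi)$ are orthonormal, and $\psi$ has dimension $O(n)$. A subscript $i$ denotes evaluation at scenario $i$.

Dual vectors are written $v=(y,\theta)$, and $Y$ is the symmetric matrix with zero diagonal and entries $y_e$. Put

$$
\|y\|_\zeta=N^{-1/2}\sum_e\zeta_e|y_e|,\qquad \mathcal K=\{u:|u_e|\le\zeta_e/\sqrt N\ \text{for all }e\}\times\{0\},
$$

$$
\operatorname{vio}(\boldsymbol h)=\operatorname{dist}\Big(\frac1N\sum_ih_i\varphi_i,\ \mathcal K\Big).
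$$

If $\boldsymbol h\ge-1$ and $\operatorname{vio}(\boldsymbol h)=0$, then $\boldsymbol h\in\mathcal H_n$. Indeed, each function constrained in (4) either lies in the span of $\psi$, or is $a_e$ plus an element of that span.

For the converse direction, observe that

$$
(\xi_j\xi_l)_e-a\ \in\ \mathcal L:=\{(\beta_j^\top w_l+\beta_l^\top w_j)_e:\ w_j\in\mathbb R^k\}, \tag{5}
$$

as one sees by taking $w_j=F(\epsilon_j+\beta_j^\top F/2)$. The subspace $\mathcal L$ is deterministic and has dimension at most $kn$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$.

### 4.2 Bounds on the Support Function

The first lemma controls all feasible weights. The second turns approximate feasibility into exact feasibility.

**Lemma 2** *With high probability, $|\boldsymbol h|\le Cz_n\sqrt N$ for all $\boldsymbol h\in\mathcal H_n$. For each polynomial $\pi$ of degree at most two,*

$$
\max_J\max_{\boldsymbol h\in\mathcal H_n}\Big|\frac1N\sum_ih_i\pi(X_i^J)\Big|=o_P(1).
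$$

**Lemma 3** *Assume (Q), or (S) with $\varrho>0$. There is a constant $C_0$ such that, for each $J$, with probability at least $1-e^{-cN}$ for large $n$,*

$$
\frac1N\sum_ih_if(X_i)\le S_J(f)+3C_0\operatorname{vio}(\boldsymbol h)\qquad\text{for all }\boldsymbol h\ge-1.
$$

Next, consider problems of the form

$$
\Phi=\min_{v\in\mathcal V}\Big\{\frac1N\sum_i\ell(X_i,\langle\varphi_i,v\rangle)+W(v)\Big\}. \tag{6}
$$

Here $\mathcal V$ is a deterministic compact convex set in a ball of fixed radius, and $W$ is deterministic and continuous. The function $\ell\ge0$ does not depend on $n$ and is convex in its second argument. Let $\Phi^\circ$ be the value obtained by replacing each $a_i$ with an independent standard Gaussian vector, while keeping $X_i$ and $\psi_i$.

**Lemma 4** *Suppose that, in both problems, $\sup_{v\in\mathcal V}\|\ell(X,\langle\varphi,v\rangle)\|_q\le C_q$ for every $q\ge2$.*

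*(a) For each $q$, $\|\Phi-\mathbb E\Phi\|_q=O(N^{-1/2})$. If $C_q\le Cq$, then $\mathbb P(|\Phi-\mathbb E\Phi|>u)\le2e^{-cNu^2}$ for $0<u\le1$. The same holds for $\Phi^\circ$.*

*(b) In (Q), if $W$ is convex, $0\le W\le C$ and $\sup_{\mathcal V}\|Y\|_{\rm op}\to0$, then $\mathbb E\Phi-\mathbb E\Phi^\circ\to0$.*

In the subquadratic regime, the chi-square constraint is visible in the weights themselves.

**Lemma 5** *In (S), let $\bar h_i=\min(h_i,n^{(\vartheta-1)/10})$. Then*

$$
\max_{\boldsymbol h\in\mathcal H_n}\frac1N\sum_i\bar h_i^2\le\varrho+o_P(1).
$$

These lemmas give the two halves of Theorem 1.

**Proposition 1** *For each $f$ as above, $\min_JS_J(f)\ge\Psi(f)-o_P(1)$.*

**Proposition 2** *For each $f$ as above, $\max_JS_J(f)\le\Psi(f)+o_P(1)$.*

## 5 Conclusion

In the factor model and the two regimes studied here, correlation intervals on historical scenarios determine how far the empirical distribution can be reshaped at fixed covariance. In the subquadratic regime the result is a chi-square ball. In the quadratic regime it is given by the single inequality (2). For Gaussian factors, the confidence level acts as a risk-aversion parameter until the moment bound is reached.

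The results are asymptotic and provide no rate of convergence. They use Gaussian idiosyncratic shocks and independent observations. The error in Theorem 2 is additive, so the relative risk of portfolios with vanishing variance remains open.

## Appendix: Proofs

### A.1 Tools

**(F1) Hypercontractivity.** A polynomial $Z$ of degree at most two in Gaussian variables satisfies $\|Z\|_q\le(q-1)\|Z\|_2$ for $q\ge2$.

**(F2) Restricted isometry** [2, Theorem 3.3]. Let $Z_1,\dots,Z_N\in\mathbb R^d$ be independent centred vectors whose unit linear forms have uniformly bounded subexponential norms. Suppose $\max_i\big||Z_i|^2/d-1\big|=o_P(1)$, $q\le\min(N,d)$ and $q\to\infty$. With high probability, every unit vector $w$ with at most $q$ nonzero entries satisfies

$$
\Big|\,d^{-1}\big|\textstyle\sum_iw_iZ_i\big|^2-1\Big|\le C\sqrt{q/d}\,\log\big(eN\sqrt d/q^{3/2}\big)+1/4.
$$

**(F3) Gordon's inequality** [20, Theorem II.1(i)]. Let the matrix $A$ and the vectors $g,g'$ have independent standard normal entries. For $u,w$ ranging over compact sets and $\Gamma$ continuous,

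$$
\mathbb P\Big(\min_u\max_w\{w^\top Au+\Gamma(u,w)\}<t\Big)\le2\,\mathbb P\Big(\min_u\max_w\{|u|g^\top w+|w|g'^\top u+\Gamma(u,w)\}\le t\Big).
$$

**(F4) Uniform averages.** With high probability, $\max_JN^{-1}\sum_i|X_i^J|^{4+\iota}\le C$. This follows from the law of large numbers for the factors and Chebyshev's inequality for each shock, since $n/N\to0$. Truncation and Hoeffding's inequality then give $N^{-1}\sum_ig(X_i^J)\to\mathbb Eg(X)$ in probability, uniformly in $J$, whenever $|g(x)|\le C(1+|x|^4)$.

**(F5) Overshoot.** Let $b_i$ be i.i.d. with a fixed bounded law, independent of the $a_i$, with $\mathbb Eb_1^2<s^2$. Put $Z_e=N^{-1/2}\sum_ib_ia_{ie}$. Bernstein's inequality gives $\mathbb P(|Z_e|>t)\le2e^{-\Lambda(t)}$, where $\Lambda(t)=t^2/(2\mathbb Eb_1^2+Ct/\sqrt N)$. Since $\Lambda$ is superadditive, integration yields

$$
\mathbb E(|Z_e|-t)_+^2\le Ce^{-t^2/(2s^2)}\qquad\text{for }t=O(\sqrt{\log n})\text{ and large }n.
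$$

### A.2 Proofs of the Lemmas

**Proof of Lemma 1** The set $\mathcal H(\nu)$ is convex and closed, and in (S) it is bounded by definition. In (Q), the conditions $h\ge-1$ and $\mathbb Eh=0$ give $\|h\|_1\le2$. Hence, for every $t>0$,

$$
\sqrt\alpha\,(\|h\|_2-Cz)\le H(\|h\|_2)\le\mathbb E[hG]\le2t+\|h\|_2\,\|(|G|-t)_+\|_2.
$$

Taking $t$ large bounds $\|h\|_2$, which proves weak compactness. Weak convergence of $h$ implies weak convergence of the associated laws. Their second moments are fixed, so they also converge in $W_1$.

Now let $X=(X',X'')$ have independent blocks. Conditioning $h$ on $(X',G)$ preserves the lower bound, the moment conditions in $X'$ and $\mathbb E[hG]$. It does not increase $\|h\|_2$. Conversely, independence shows that every element of $\mathcal H(\nu')$ belongs to $\mathcal H(\nu)$. ∎

**Proof of Lemma 2** Define $a$ and $\Pi$ with $J=\emptyset$, and let $d=\dim\mathcal L^\perp\sim m$. By (F1), the unit linear forms of $\Pi a_i$ are uniformly subexponential. Uniformly in $i$,

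$$
|a_i|^2=\tfrac12\Big(|\epsilon_i|^4-\sum_j\epsilon_{ij}^4\Big)=m(1+o_P(1)).
$$

By (F1) again, every fixed $L^q$ norm of $|(I-\Pi)a_i|^2$ is $O(n)$, so its maximum over $i$ is $o_P(m)$.

Apply (F2) with $q=\lceil cN\rceil$ and $c$ small. With high probability, the matrix $A$ with columns $\Pi a_i/\sqrt d$ satisfies $|w|/2\le|Aw|\le2|w|$ for all $q$-sparse $w$.

For $\boldsymbol h\in\mathcal H_n$, relation (5) gives

$$
|A\boldsymbol h|=\sqrt{N/d}\,|\Pi U(\boldsymbol h)|\le Cz_n\sqrt N.
$$

Split $\boldsymbol h$ into blocks $\boldsymbol h^0,\boldsymbol h^1,\dots$ of $q$ coordinates, in decreasing order of magnitude. Then

$$
\sum_{b\ge1}|\boldsymbol h^b|\le\|\boldsymbol h\|_1/\sqrt q\le C\sqrt N,\qquad |\boldsymbol h^0|\le2|A\boldsymbol h|+4\sum_{b\ge1}|\boldsymbol h^b|.
$$

This proves the first claim.

For the second, let $B$ be the matrix with rows $\beta_j^\top$. The entries of $B^+=(B^\top B)^{-1}B^\top$ are $O(1/n)$. Form $\hat X_i^J$ from $\hat F_i=B^+\xi_i$ and $\hat\epsilon_{ij}=\xi_{ij}-\beta_j^\top\hat F_i$. Since $\hat F_i-F_i=B^+\epsilon_i$, we have $\max_{i,J}|\hat X_i^J-X_i^J|=o_P(1)$.

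Each coordinate of $\hat X_i^J$ is a linear form in $\xi_i$ whose coefficients have bounded $\ell_1$ norm. So (4) gives

$$
\frac1N\sum_ih_i\pi(\hat X_i^J)=O(z_n/\sqrt N).
$$

With (F4), this also bounds the second moment of $\hat X^J$ under both the uniform weights and $p$. Replacing $\hat X^J$ by $X^J$ therefore costs $o_P(1)$, uniformly. ∎

**Proof of Lemma 3** We first show that, with probability at least $1-e^{-cN}$,

$$
|v|\le C_0\Big(\frac1N\sum_i|\langle\varphi_i,v\rangle|+\|y\|_\zeta\Big)\qquad\text{for all }v. \tag{7}
$$

For $|v|=1$, the function $\pi_v(X)=\mathbb E[\langle\varphi,v\rangle^2\mid X]$ is a nonnegative polynomial of degree at most four with mean one. Such polynomials form a compact subset of $L^1(\nu)$ that does not depend on $n$. Hence $\mathbb E\min(\sqrt{\pi_v},1)\ge c$. Applying (F1) and the Paley–Zygmund inequality conditionally on $X$ gives

$$
\mathbb E\min(|\langle\varphi,v\rangle|,1)\ge c_1>0.
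$$

Consider the unit vectors $v$ with $\|y\|_\zeta\le\eta$. Let $Z_e$ be as in (F5), with random signs $b_i$. By symmetrization and contraction, for any $L>0$, the expected largest deviation of the corresponding empirical mean is at most

$$
4L\eta+4\Big(\frac1N\sum_e\mathbb E(|Z_e|-L\zeta_e)_+^2\Big)^{1/2}+C\sqrt{n/N}.
$$

The expression in parentheses is at most $C(m/N)e^{-L^2z_n^2/4}$. Under either hypothesis of the lemma, we can choose $L$ large and then $\eta$ small so that the whole bound is eventually below $c_1/4$.

By the bounded differences inequality, all these empirical means exceed $c_1/2$ with probability at least $1-e^{-cN}$. This proves (7) with $C_0=\max(2/c_1,1/\eta)$.

The bracket in (7) is the support function of

$$
\Big\{\frac1N\sum_ih_i'\varphi_i:\|\boldsymbol h'\|_\infty\le1\Big\}+\mathcal K.
$$

This set therefore contains the ball of radius $1/C_0$. Put $t=C_0\operatorname{vio}(\boldsymbol h)$. There is then an $\boldsymbol h'$ with $\|\boldsymbol h'\|_\infty\le t$ and

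$$
\frac1N\sum_i(h_i+h_i')\varphi_i\in(1+t)\mathcal K.
$$

Thus $(\boldsymbol h+\boldsymbol h')/(1+t)\in\mathcal H_n$. Since $S_J(f)\le2$,

$$
\frac1N\sum_ih_if(X_i)\le(1+t)S_J(f)+t\le S_J(f)+3t.\qquad∎
$$

**Proof of Lemma 4** (a) Delete the $i$th summand in (6), and let $\Phi^{(i)}$ and $v^{(i)}$ be the resulting value and a minimizer. Both are independent of scenario $i$, and

$$
0\le\Phi-\Phi^{(i)}\le N^{-1}\ell(X_i,\langle\varphi_i,v^{(i)}\rangle).
$$

The Doob martingale differences of $\Phi$ therefore have conditional $L^q$ norms at most $2C_q/N$. Burkholder's inequality gives the first claim, and the martingale Bernstein inequality gives the second.

(b) Let $D(v)\ge0$ be the objective and $dv$ the uniform probability measure on $\mathcal V$ in its affine hull. For $L>1$, put

$$
\Phi_L=-\frac1{LN}\log\int e^{-LND(v)}dv\ \ge\ \Phi.
$$

Restrict the integral to $(1-t)v^*+t\mathcal V$, where $v^*$ is a minimizer. Convexity and Jensen's inequality give

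$$
\Phi_L\le\Phi+t\int D\,dv+\frac{\dim\mathcal V}{LN}\log\frac1t.
$$

In (Q), $\dim\mathcal V\le CN$. Taking $t=1/L$ yields $\mathbb E(\Phi_L-\Phi)\le C(1+\log L)/L$ in both problems. It therefore suffices to treat fixed $L$.

Replace the $a_i$ one at a time. A single replacement changes $\mathbb E\Phi_L$ by $(LN)^{-1}(\mathbb E\log T-\mathbb E\log T^\circ)$. Here

$$
T=\int e^{-L\ell(X,\langle\varphi,v\rangle)}\,\mathsf m(dv)\in(0,1],
$$

the probability measure $\mathsf m$ is independent of the scenario being replaced, and $T^\circ$ is the Gaussian counterpart of $T$. We show that $\mathbb E\log T-\mathbb E\log T^\circ\to0$ uniformly in $\mathsf m$.

Jensen's inequality bounds $\mathbb E\log^2T$ and $\mathbb E\log^2T^\circ$ by $L^2C_2^2$. We may therefore truncate the logarithm near zero and approximate it uniformly by a polynomial. It remains to compare $\mathbb ET^q$ and $\mathbb E(T^\circ)^q$ for each fixed integer $q$.

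Expand the powers as integrals over $v^1,\dots,v^q\in\mathcal V$, and consider any sequence of such tuples. Given $X$, the integrand is a fixed bounded continuous function of the tight vector $(\langle\varphi,v^b\rangle)_{b\le q}$. By Lévy's continuity theorem along subsequences, and dominated convergence in $X$, it suffices to compare conditional characteristic functions.

Given $X$, any fixed linear combination of these coordinates has the form

$$
\tfrac12\epsilon^\top(D_0+Y)\epsilon+u^\top\epsilon+u_0,
$$

where $\epsilon=(\epsilon_j)_{j\notin J}$ and $D_0$ is diagonal. The norms $\|D_0\|_F$, $|y|$ and $|u|$ are bounded, and $\|Y\|_{\rm op}\to0$. Put $M_t=D_0+tY$ and $R_t=(I-\mathrm iM_t)^{-1}$, so that $\|R_t\|_{\rm op}\le1$. The Gaussian integral is

$$
\chi(t):=\mathbb Ee^{\mathrm i\epsilon^\top M_t\epsilon/2+\mathrm iu^\top\epsilon}=\det(I-\mathrm iM_t)^{-1/2}e^{-u^\top R_tu/2}.
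$$

Using $R_t=I+\mathrm iM_t-M_t^2R_t$ and $\operatorname{tr}Y=\operatorname{tr}D_0Y=0$, we obtain

$$
\frac{\chi'(t)}{\chi(t)}=\frac{\mathrm i}2\operatorname{tr}(R_tY)-\frac{\mathrm i}2u^\top R_tYR_tu=-t|y|^2+O(\|Y\|_{\rm op}).
$$

Hence $\chi(1)=\chi(0)e^{-|y|^2/2}+o(1)$. The main term is exactly the characteristic function after Gaussian replacement. ∎

**Proof of Lemma 5** Put $M=n^{(\vartheta-1)/10}$ and fix $s>s_1>\sqrt\varrho$. By Assumption 2, at least $c_1m$ pairs have $\omega_{jl}$ close enough to $\omega_*$ that

$$
\mathbb P(s_1|G|>\zeta_{jl}+1)\ge q_n:=(N/m)^{1-c_2}
$$

for large $n$, where $c_1,c_2>0$. Call these pairs *tight*.

Fix a deterministic $\boldsymbol h\ge-1$ with $\sum_i\bar h_i^2\ge s^2N$. We claim that

$$
\mathbb P\big(|U_{jl}(\boldsymbol h)|\le\zeta_{jl}+1\text{ for all }j<l\big)\le\exp(-Nn^{c}). \tag{8}
$$

Let $w_j=N^{-1/2}(h_i\xi_{ij})_{i\le N}$, and let $d_j$ be its distance from the span of $w_1,\dots,w_{j-1}$. Call $j$ *bad* if $d_j<s_1$.

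Put $D=\operatorname{diag}(|\bar h_i|)$. Since $|\bar h_i|\le|h_i|$,

$$
d_j\ge N^{-1/2}\operatorname{dist}(D\epsilon_{\cdot j},\mathcal S_j),
$$

where $\mathcal S_j$ is the image under $D$ of the span of the factor columns and $\xi_{\cdot1},\dots,\xi_{\cdot,j-1}$. Condition on these columns. The right side is then $(M/\sqrt N)$-Lipschitz in $\epsilon_{\cdot j}$, and its second moment is at least

$$
s^2-(n+k)M^2/N=s^2-o(1).
$$

By Gaussian concentration, $j$ is bad with conditional probability at most $e^{-cN/M^2}$. The probability of more than $\sqrt n$ bad indices is thus at most $2^n\exp(-cN\sqrt n/M^2)$, where $M^2\le n^{1/5}$.

Now reveal the data in the following order. First reveal the factors. Then, for $l=1,\dots,n$, reveal $U_{1l},\dots,U_{l-1,l}$ in turn, followed by the whole column $\epsilon_{\cdot l}$. Just before it is revealed, $U_{jl}$ is conditionally normal with known variance $d_j^2$.

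If the pair is tight and $j$ is not bad, the constraint in (8) fails with conditional probability at least $q_n$, whatever the conditional mean. When at most $\sqrt n$ indices are bad, there are at least $c_1m/2$ such trials. The probability of passing that many trials is at most

$$
(1-q_n)^{c_1m/2}\le\exp\big(-cN(m/N)^{c_2}\big).
$$

Together with the bound on bad indices, this proves (8).

Finally, $\mathcal H_n\subset[-1,N]^N$, and a grid of mesh $1/N$ in this cube has $e^{O(N\log N)}$ points. With high probability, rounding to the grid changes every $U_{jl}$ by $O(N^{-1/2})$. It changes $|\bar{\boldsymbol h}|/\sqrt N$ by at most $1/N$. A union bound in (8) completes the proof, since $s>\sqrt\varrho$ was arbitrary. ∎

### A.3 Proofs of the Propositions

Lemma 4(a), with $q$ large, permits a union bound over the at most $n^K$ sets $J$. To bound a problem of the form (6) uniformly in $J$, it therefore suffices to bound its expectation along an arbitrary sequence of sets $J$.

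In (Q), we apply (F3) with independent standard Gaussian vectors $(G_i)_{i\le N}$ and $g=(g_e)$. Define

$$
u_e(s)=\operatorname{sgn}(g_e)(s|g_e|-\zeta_e)_+.
$$

Then

$$
\frac{s\langle g,y\rangle}{\sqrt N}-\|y\|_\zeta\le\frac{|u(s)|}{\sqrt N}|y|,\qquad \frac{|u(s)|}{\sqrt N}\to H(s)\ \text{in probability}. \tag{9}
$$

Equality holds in the first relation when $y$ is a nonnegative multiple of $u(s)$. The convergence follows from Assumption 2 and Chebyshev's inequality. It is locally uniform in $s$ by monotonicity.

**Proof of Proposition 1** In (S) with $\varrho=0$, we have $S_J(f)\ge0=\Psi(f)$. Otherwise fix $h\in\mathcal H(\nu)$. In (S), a slight rescaling lets us assume $\|h\|_2^2<\varrho$.

*Step 1: a penalized problem.* Fix $\tau>0$ and $M\ge1$. Let $I(x)=[-1,M]$ if $|x|\le M$, and $I(x)=\{0\}$ otherwise. Define

$$
\Phi=\max_{h_i\in I(X_i)}\Big\{\frac1N\sum_ih_if(X_i)-\frac{\operatorname{vio}(\boldsymbol h)^2}{2\tau}\Big\}.
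$$

By Lemma 3, with high probability and for all $J$,

$$
S_J(f)\ge\Phi-9C_0^2\tau/2. \tag{10}
$$

We have

$$
-\frac{\operatorname{dist}(w,\mathcal K)^2}{2\tau}=\min_v\Big\{-\langle w,v\rangle+\|y\|_\zeta+\frac\tau2|v|^2\Big\}.
$$

By the minimax theorem, $\Phi$ therefore has the form (6), with

$$
\ell(x,t)=\max_{w\in I(x)}w(f(x)-t),\qquad W(v)=\|y\|_\zeta+\frac\tau2|v|^2.
$$

The unique minimizer $v^*=(y^*,\theta^*)$ has norm at most $R=\sqrt{2M/\tau}$. We may thus take $\mathcal V=\{|y|\le R,\ |\theta|\le R\}$. By (F1), Lemma 4(a) applies with $C_q\le Cq$.

Put $h^M=\min(h,M)\mathbf 1\{|X|\le M\}$ and

$$
e_M=|\mathbb E[h^M\psi]|^2+\big(H(\|h^M\|_2)-\mathbb E[h^MG]\big)_+^2,
$$

omitting the last term in (S). Only the polynomials in $X$ contribute to the first term. Hence $e_M$ does not depend on $n$, and $e_M\to0$ as $M\to\infty$. We claim that

$$
\liminf\mathbb E\Phi\ge\mathbb E[h^Mf]-e_M/(2\tau). \tag{11}
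$$

The proposition follows from (10) and (11) by letting $M\to\infty$ and then $\tau\to0$.

Our test vector will be $h_i=h^M(X_i,G_i)$. Since $\dim\psi=O(n)=o(N)$, a variance bound gives

$$
\Big|\frac1N\sum_ih_i\psi_i-\mathbb E[h^M\psi]\Big|=o_P(1). \tag{12}
$$

*Step 2: regime (S).* Choose $s$ with $\|h\|_2^2<s^2<\varrho$. By (F5), the pairs $e$ contribute to $\operatorname{vio}(\boldsymbol h)^2$ an expected amount of at most

$$
C(m/N)^{1-\varrho/s^2+o(1)}\to0.
$$

With (12), this proves (11) in (S).

*Step 3: in (Q), $Y^*$ has small operator norm.* For $j\notin J$, changing the sign of the column $\epsilon_{\cdot j}$ preserves the law of the data. By uniqueness of the minimizer, it changes the sign of each $y^*_{jl}$. Thus $\mathbb Ey^*=0$.

For deterministic $w$ with $|w|\le1$, let $\Phi(t)$ be the value of (6) after adding $t\langle w,y\rangle$ to $W$. Strong convexity gives

$$
t\langle w,y^*\rangle-\frac{t^2}{2\tau}\le\Phi(t)-\Phi(0)\le t\langle w,y^*\rangle.
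$$

The right inequality implies $\mathbb E\Phi(t)\le\mathbb E\Phi(0)$. Take $t=N^{-1/10}$ and apply Lemma 4(a) with $u=N^{-1/5}$. The left inequality then yields

$$
\mathbb P\big(\langle w,y^*\rangle>CN^{-1/10}\big)\le4e^{-cN^{3/5}}.
$$

Apply this to $w=\pm(x_jx_l)_e$, with $x$ in a $1/4$-net of the unit sphere of size at most $9^n$. Since $N^{3/5}\asymp n^{6/5}$, we obtain $\|Y^*\|_{\rm op}\le N^{-1/11}$ with high probability.

*Step 4: Gaussian comparison.* Add the constraint $\|Y\|_{\rm op}\le N^{-1/11}$ to $\mathcal V$. By Step 3 and concentration, this changes $\mathbb E\Phi$ by $o(1)$. By Lemma 4(b), we may then replace $\Phi$ by $\Phi^\circ$.

Write $\ell$ as a maximum, and exchange the minimum over $\theta$ with the maximum over $\boldsymbol h$. Apply (F3) to the remaining variables $(y,\boldsymbol h)$, conditionally on the $(X_i,\psi_i)$. In the comparison problem, insert the test vector and put $s=|\boldsymbol h|/\sqrt N$. By (9), the value of that problem is at least

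$$
\frac1N\sum_ih_if(X_i)+\min_{y,\theta}\Big\{|y|\Big(\frac1N\sum_ih_iG_i-\frac{|u(s)|}{\sqrt N}\Big)-|\theta|\,\Big|\frac1N\sum_ih_i\psi_i\Big|+\frac\tau2|v|^2\Big\}.
$$

By the law of large numbers, (9) and (12), this converges in probability to the right side of (11). Now (F3) and the concentration of $\Phi^\circ$ prove (11). ∎

**Proof of Proposition 2** For $\eta>0$, let

$$
\ell_\eta(t)=\max_{w\ge-1}\{wt-\eta w^2/2\},
$$

so that $0\le\ell_\eta(t)\le t^2/(2\eta)$. For $Z\in L^2$ and $s>0$, Lagrange duality gives

$$
\sup\{\mathbb E[hZ]:h\ge-1,\ \|h\|_2\le s\}=\inf_{\eta>0}\{\eta s^2/2+\mathbb E\ell_\eta(Z)\}. \tag{13}
$$

We will also use that uniformly small functions of $X$ realize all sufficiently small perturbations of the moment conditions, expressed in an $L^2(\nu)$-basis. This holds because bounded functions are dense in $L^2(\nu)$ and the conditions are finite in number.

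*Regime (S).* Fix $\varrho'>\varrho$, and let $\Psi'$ be the support function with radius $\varrho'$. By the preceding observation, the moment conditions admit a multiplier. Thus there is a polynomial $\pi$ of degree at most two with

$$
\Psi'(f)=\inf_{\eta>0}\{\eta\varrho'/2+\mathbb E\ell_\eta(f-\pi)\}.
$$

By Lemma 2, the clipping in Lemma 5 affects at most a fraction $Cz_n^2n^{-(\vartheta-1)/5}$ of the coordinates. Since $z_n=O(\sqrt{\log n})$, Hölder's inequality, Lemma 2 and (F4) give

$$
\frac1N\sum_ih_if(X_i)=\frac1N\sum_i\bar h_i(f-\pi)(X_i)+o_P(1),
$$

uniformly in $J$ and $\boldsymbol h\in\mathcal H_n$. By Lemma 5 and (F4), for each $\eta$ the right side is at most

$$
\eta\varrho'/2+\mathbb E\ell_\eta(f-\pi)+o_P(1).
$$

Hence $\max_JS_J(f)\le\Psi'(f)+o_P(1)$. Rescaling shows that $\Psi'(f)\le\Psi(f)+\sqrt{\varrho'}-\sqrt\varrho$. Letting $\varrho'\downarrow\varrho$ finishes this regime.

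*Regime (Q), Step 1: multipliers.* For small $t>0$, the function $t\operatorname{sgn}G$ satisfies (2) strictly and stays away from $-1$. So the program defining $\Psi(f)$ remains feasible under small perturbations of (2) and of the moment conditions. Its value is a finite concave function of these perturbations, and it has a supergradient at zero. We obtain $\lambda\ge0$ and a polynomial $\pi$ of degree at most two such that

$$
\mathbb E[h(f-\pi+\lambda G)]-\lambda H(\|h\|_2)\le\Psi(f)\qquad\text{for all }h\in L^2,\ h\ge-1. \tag{14}
$$

Let $\tilde f$ be $f-\pi$ clipped to $[-M,M]$. The $L^2$ error is at most $CM^{-\iota/4}$. By (F4), the same bound holds with high probability under every empirical law of $X^J$.

*Step 2: a dual bound.* Fix $\eta>0$. Let

$$
\mathcal Y=\{y\in\mathcal L^\perp:|y|\le\lambda,\ \|Y\|_{\rm op}\le N^{-1/11}\},
$$

$$
\Phi=\min_{y\in\mathcal Y}\Big\{\frac1N\sum_i\ell_\eta\big(\tilde f(X_i)-\langle a_i,y\rangle\big)+\|y\|_\zeta\Big\}.
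$$

For $\boldsymbol h\in\mathcal H_n$ and $y\in\mathcal Y$, relations (4) and (5) give $N^{-1}\sum_ih_i\langle a_i,y\rangle\le\|y\|_\zeta$. With Lemma 2, it follows that

$$
S_J(f)\le\Phi+C\eta+CM^{-\iota/4}+o_P(1), \tag{15}
$$

uniformly in $J$, with $C$ independent of $\eta$ and $M$. Lemma 4 applies with $\mathcal V=\mathcal Y\times\{0\}$, so it remains to bound $\Phi^\circ$.

*Step 3: Gaussian comparison.* Write $\ell_\eta$ as a maximum and exchange minimum and maximum, using compactness of $\mathcal Y$. Apply (F3) to $-\Phi^\circ$, first with the $h_i$ capped and then with the cap tending to infinity. Any high-probability upper bound for

$$
\sup_{\boldsymbol h\ge-1}\min_{y\in\mathcal Y}\Big\{\frac1N\sum_ih_i\big(\tilde f(X_i)+|y|G_i\big)-\frac\eta2s_h^2-\frac{s_h\langle g,y\rangle}{\sqrt N}+\|y\|_\zeta\Big\} \tag{16}
$$

then transfers to $\Phi^\circ$. Here $s_h=|\boldsymbol h|/\sqrt N$.

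Put $\bar s=2(\|f-\pi\|_2+1)/\eta$. With high probability, whenever $s_h>\bar s$ the choice $y=0$ gives a value at most $0\le\Psi(f)$.

For $s_h\le\bar s$, fix an integer $q$ and round $s_h$ up to a point $s\in\{\bar s/q,2\bar s/q,\dots,\bar s\}$. Choose

$$
y=\lambda\,\Pi u(s)/|u(s)|.
$$

We check that this is admissible. The coordinates of $u(s)$ are independent and symmetric, with bounded fourth moments. Hence $\mathbb E|(I-\Pi)u(s)|^2=O(n)$, and the fourth power of the matrix associated with $u(s)$ has expected trace $O(n^3)$. Also $|u(s)|\asymp n$ with high probability, by (9). Therefore

$$
\big|y-\lambda u(s)/|u(s)|\big|=O_P(n^{-1/2}),\qquad \|Y\|_{\rm op}=O_P(N^{-1/8}).
$$

So $y\in\mathcal Y$ with high probability, at all $q$ grid points.

By the equality case of (9), the bracket in (16) is then at most

$$
\frac1N\sum_ih_i\big(\tilde f(X_i)+\lambda G_i\big)-\lambda H(s)+C\lambda\bar s/q+o_P(1),
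$$

uniformly in these $\boldsymbol h$. For each $\eta'>0$, the first term is at most

$$
\frac{\eta's^2}2+\frac1N\sum_i\ell_{\eta'}\big(\tilde f(X_i)+\lambda G_i\big).
$$

Apply the law of large numbers, then (13), then (14) and the monotonicity of $H$. This bounds (16) by

$$
\Psi(f)+C\bar sM^{-\iota/4}+C\lambda\bar s/q+o_P(1).
$$

Letting $q\to\infty$ and using Lemma 4, we get $\limsup\mathbb E\Phi\le\Psi(f)+C\bar sM^{-\iota/4}$. Substitute this in (15), let $M\to\infty$, and then let $\eta\to0$. ∎

### A.4 Proofs of the Theorems

**Proof of Theorem 1** Combine Propositions 1 and 2, (F4) and the reduction in Sect. 4.1. For every bounded measurable $f$,

$$
\max_J\Big|\max_{Q\in\mathcal Q_J}\int f\,dQ-\max_{Q\in\mathcal B(\nu)}\int f\,dQ\Big|=o_P(1). \tag{17}
$$

Both sets are convex and $W_1$-compact. By Kantorovich duality and separation, their Hausdorff distance is the supremum of the absolute difference in (17) over 1-Lipschitz $f$ with $f(0)=0$.

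For each $\delta>0$, truncation and the Arzelà–Ascoli theorem provide finitely many bounded functions that approximate every such $f$ within $\delta(1+|x|^2)$. By Lemma 2 and (F4), all the laws involved have uniformly bounded second moments with high probability. Apply (17) to this finite family and let $\delta\to0$. ∎

**Proof of Theorem 2** Splitting $\phi$ at height $M$ gives

$$
|\rho_\phi(Z)-\rho_\phi(Z')|\le M\,W_1(Z,Z')+\|(\phi-M)_+\|_2\,(\|Z\|_2+\|Z'\|_2).
$$

So $\rho_\phi$ is uniformly $W_1$-continuous on sets with bounded second moments. It is also $\|\phi\|_2$-Lipschitz in $L^2$.

Given $x\in\Delta_n$, let $J$ index its $K$ largest coordinates. Lemma 2 and (F4), applied to pairs of assets, give $\mathbb E_p[\epsilon_j\epsilon_l]=\mathbf 1\{j=l\}+o_P(1)$ uniformly in $p,j,l$. Since $\|x\|_1=1$,

$$
\mathbb E_p\Big(\sum_{j\notin J}x_j\varsigma_j\epsilon_j\Big)^2\le C/K+o_P(1).
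$$

Dropping these shocks changes $R_n(x)$ by at most $C/\sqrt K+o_P(1)$.

Apart from the constant $-\mu^\top x$, the remaining loss is a linear function of $X^J$ with bounded coefficients. By Theorem 1 and Lemma 1, its worst-case risk is $\mathcal R(b(x),t_J)+o_P(1)$ uniformly in $x$, where $t_J^2=\sum_{j\in J}x_j^2\varsigma_j^2$. Finally, $|\varsigma(x)-t_J|\le C/\sqrt K$, and $\mathcal R$ is Lipschitz in its second argument. Let $K\to\infty$. ∎

**Proof of Theorem 3** For Gaussian factors, Lemma 1 gives $\mathcal R(b,t)=\kappa_*\sqrt{|b|^2+t^2}$. Since $|b(x)|^2+\varsigma(x)^2=x^\top\Sigma x$, the formula follows from Theorem 2.

If $Q$ has mean zero and variance one, the Cauchy–Schwarz inequality gives the bound of [13]:

$$
\rho_\phi(Q)=\int_0^1(\phi(u)-1)\operatorname{VaR}_u(Q)\,du\le\kappa.
$$

Equality holds exactly for $Q=\nu_\phi$. By compactness, $\kappa_*=\kappa$ if and only if $\nu_\phi\in\mathcal B(\gamma)$. This proves (c), since $\mathcal B(\gamma)=\{\gamma\}$ when $\varrho=0$.

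Now assume (Q). The support of $\nu_\phi$ is bounded below, so $\nu_\phi\ne\gamma$ and $\kappa_0<\kappa$. Every $h$ in (3) satisfies

$$
\|h\|_2\ge s_0:=\chi^2(\nu_\phi\,|\,\gamma)^{1/2}>0.
$$

If $s_0=\infty$, there is no such $h$ and $\alpha_c=0$. If $s_0<\infty$, each ratio in (3) is at most $1/\mathbb E(|G|-z\omega/s_0)_+^2$, so $\alpha_c$ is finite. In that case the choice

$$
h=2\,\frac{d\nu_\phi}{d\gamma}(X)\,\mathbf 1\{G>0\}-1
$$

shows that $\alpha_c>0$.

By (2), $\nu_\phi\in\mathcal B(\gamma)$ exactly when some ratio in (3) is at least $\alpha$. This holds for $\alpha<\alpha_c$ and fails for $\alpha>\alpha_c$. If $\alpha_c>0$, then as $\alpha\uparrow\alpha_c$ the functions $h$ with this property form nested, nonempty, weakly compact sets. Their intersection is nonempty, which settles the case $\alpha=\alpha_c$.

It remains to prove the strict inequalities. The functional $\rho_\phi$ is concave in the law, because it is a mixture of CVaRs and each CVaR is an infimum of linear functionals of the law. Truncating, smoothing and standardizing $\nu_\phi$ produces laws $Q'$ with mean zero, variance one, bounded density with respect to $\gamma$, and risk arbitrarily close to $\kappa$.

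Suppose that $h\in\mathcal H(\gamma)$ satisfies (2) strictly and that its law has risk below $\kappa$. A convex combination with $dQ'/d\gamma-1$, giving the latter small weight, remains feasible. For a suitable $Q'$, concavity shows that it strictly increases the risk.

Applied to $h=t\operatorname{sgn}G$ with $t>0$ small, this gives $\kappa_*>\kappa_0$ and completes (a). In particular, an optimal $h$ is nonzero. It therefore satisfies (2) strictly after $z$ is increased or $\alpha$ is decreased, and the same argument proves (b). ∎

## References

1. Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. J. Bank. Financ. **26**(7), 1505–1518 (2002)
2. Adamczak, R., Litvak, A.E., Pajor, A., Tomczak-Jaegermann, N.: Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. Constr. Approx. **34**, 61–88 (2011). Theorem numbering follows arXiv:0904.4723
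3. Aolaritei, L., Shafiee, S., Dörfler, F.: Wasserstein distributionally robust estimation in high dimensions: performance analysis and optimal hyperparameter tuning. Preprint (2022)
4. Bandeira, A.S., Maillard, A.: Exact threshold for approximate ellipsoid fitting of random points. Electron. J. Probab. **30**, 1–46 (2025)
5. Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., Rennen, G.: Robust solutions of optimization problems affected by uncertain probabilities. Manag. Sci. **59**(2), 341–357 (2013)
6. de la Cerda, S., Potechin, A., Tulsiani, M., Xu, J.: Sharp phase transition for ellipsoid fitting. arXiv:2608.12415 (2026)
7. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. **58**(3), 595–612 (2010)
8. Duchi, J.C., Glynn, P.W., Namkoong, H.: Statistics of robust optimization: a generalized empirical likelihood approach. Math. Oper. Res. **46**(3), 946–969 (2021)
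9. Hayakawa, S., Oberhauser, H., Lyons, T.: Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures. arXiv:2210.05787 (2022)
10. Hu, H., Lu, Y.M.: Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory **69** (2023)
11. Koehler, F., Sohn, Y.: Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372 (2026)
12. Lei, J., Mehrotra, S.: Convergence and bound computation for chance constrained distributionally robust models using sample approximation. arXiv:2408.12018 (2024)
13. Li, J.Y.M.: Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. Oper. Res. **66**(6), 1533–1541 (2018)
14. Liu, Y., Pichler, A., Xu, H.: Discrete approximation and quantification in distributionally robust optimization. Math. Oper. Res. **44**(1), 19–37 (2019)
15. Liu, Y., Yuan, X., Zhang, J.: Discrete approximation scheme in distributionally robust optimization. Numer. Math. Theory Methods Appl. **14**(2), 285–320 (2021)
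16. Mendelson, S.: Learning without concentration. J. ACM **62**(3), Article 21 (2015)
17. Misiakiewicz, T., Wen, G.G.: The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184 (2026)
18. Montanari, A., Saeed, B.: Universality of empirical risk minimization. In: Conference on Learning Theory (2022)
19. Philpott, A.B., de Matos, V.L., Kapelevich, L.: Distributionally robust SDDP. Comput. Manag. Sci. **15**(3–4), 431–454 (2018)
20. Thrampoulidis, C., Oymak, S., Hassibi, B.: The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837 (2014)
21. Tsang, M.Y., Sit, T., Wong, H.Y.: Robust portfolio optimization with respect to spectral risk measures under correlation uncertainty. Appl. Math. Optim. **86** (2022)
22. Wang, Y., Zubizarreta, J.R.: Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. arXiv:1705.00998 (2017)
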